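# The Exact Divergence Exponent of Multi-sensor State Estimation over Independent Lossy Channels using Linear Coders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state estimation for an unstable linear Gaussian system whose sensors send linearly coded, real-valued packets of prescribed dimension over independent i.i.d. lossy channels. Suitable coding is known to make the stability region independent of the packet dimension. We determine the least error achievable inside that region, up to a polylogarithmic factor, for every detectable and stabilizable system and for loss probabilities bounded away from zero and one. A set of sensors operating at margin $\epsilon$ from its stability limit forces an error of order at least $\epsilon^{-\kappa}$, where
$$\kappa=\max\{\lceil d/c\rceil,\ 2(m-1)+\lceil b/c\rceil\}.$$
Here $c$ is the smallest packet dimension in the set. The fastest modes that only this set observes span $d$ dimensions, and their Jordan form has $b$ blocks of the maximal size $m$. This lower bound holds for all linear causal coders, even with unlimited memory and acknowledgments. The largest of these bounds is attained, up to the polylogarithmic factor, by a periodic finite-window coder without acknowledgments, tuned to the system and the margin.

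*Keywords:* Networked state estimation, Packet loss, Linear coding, Fundamental limits.

## 1 Introduction

This paper asks how much accuracy is lost when sensors must use short packets. Several sensors observe parts of an unstable system. At every step, each one sends a few linear combinations of its measurements over a channel that may drop them, and a remote estimator forms the minimum mean-square error (MMSE) prediction of the state. The error diverges as the loss probabilities approach the boundary of the stability region. We find the slowest rate of divergence that linear coding permits.

For raw measurements, the existence of a critical loss probability was shown in [1]. The decay rate of the tail of the error covariance was found in [2] for non-degenerate systems. The critical value was characterized through eigenvalue cycles in [3], which also treats parallel channels, and general random measurement equations were covered in [4].

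Processing at the sensor can enlarge the stability region. A single sensor with unrestricted packets should send its local estimate. The optimal error is then an explicit average over the age of the last delivery [5,6], from which its divergence rate can be read. Necessary and sufficient stability conditions for two such sensors are given in [7]. Packets of smaller dimension, formed by combining recent measurements, were studied in [8,9,10].

The work closest to ours is that of Sui, Marelli, Sun and Fu [11]. They use periodic pseudo-random linear coders in a multi-sensor network. As the period grows, their stability condition ceases to depend on the packet dimensions, so scalar packets suffice. They remark that longer packets should still improve accuracy, and that their design need not minimize the error. They do not quantify either effect.

We make three contributions. (1) We prove a lower bound on the error of every linear causal coder, allowing randomization, unlimited memory and acknowledgments from all channels. (2) We construct a coder of the periodic finite-window type used in [11] that meets this bound up to a polylogarithmic factor. This gives the optimal divergence exponent for every detectable and stabilizable system under independent losses, with no diagonalizability or non-degeneracy assumption. (3) We find the smallest packet dimension that gives the same exponent as unrestricted packets.

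Section 2 states the problem, and Section 3 gives a deterministic description of the MMSE error. Section 4.1 contains the lower bound and Section 4.2 the coder. Section 5 compares short and long packets, Section 6 gives examples, and Section 7 concludes. The longer proofs are in the Appendix.

**Notation 1.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $\rho(\cdot)$ for the spectral radius. Time intervals are sets of integers. The *gain* of a linear map $F$ is $\min_{|\xi|=1}|F\xi|$. The letter $K$ denotes a constant that may change between occurrences. It depends only on the system, the packet dimensions and the number $\delta$ below, as do the constants in $O(\cdot)$. Numbered constants are fixed.

## 2 Problem statement

Consider the system and sensors
$$x_{t+1}=Ax_t+w_t,\qquad y^i_t=C^ix_t+v^i_t,\qquad i=1,\dots,I,\quad t\ge0,\tag{1}$$
with $x_t\in\mathbb R^n$ and $\rho(A)>1$. The vectors $x_0$, $w_t$ and $v^i_t$ are independent, centered and Gaussian, with covariances $\Sigma_0\ge0$, $Q\ge0$ and $R^i>0$. We assume that $(A,Q^{1/2})$ is stabilizable and $(A,C)$ is detectable, where $C$ stacks the $C^i$.

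Let $\gamma^i_t=1$ if the packet of sensor $i$ at time $t$ is delivered, and $\gamma^i_t=0$ otherwise. These variables are independent of each other and of (1). They satisfy
$$\mathbb P(\gamma^i_t=0)=q_i\in[\delta,1-\delta]$$
for a fixed $\delta>0$.

**Definition 2.** A *linear coder* with packet dimensions $c_1,\dots,c_I\ge1$ sends
$$z^i_t=\sum_{s=0}^t\Theta^i_{t,s}\,y^i_s\in\mathbb R^{c_i}.$$
The matrices $\Theta^i_{t,s}$ may depend measurably on the losses of all channels up to time $t$, and on an independent random seed known to the estimator.

The coder is *$P$-periodic with window $L$* if these matrices are deterministic, vanish for $t-s\ge L$, and depend only on $t-s$ and $t\bmod P$. Such a coder uses no acknowledgments.

At time $t$, the estimator knows the seed and the pairs $(\gamma^i_s,\gamma^i_sz^i_s)$ for all $i$ and all $s<t$. Let $\Sigma_t$ be the conditional covariance of $x_t$ given this information, and put
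$$J=\limsup_{t\to\infty}\mathbb E\|\Sigma_t\|.$$
We say that the estimator is stable if $J<\infty$. Our aim is to estimate $J^*$, the infimum of $J$ over linear coders with the given packet dimensions.

## 3 The MMSE estimation error

Write $x_0$ and the noises before time $t$ as the square roots of their covariances times standard Gaussian vectors. Stack these vectors into $\omega$, and call a deterministic value of $\omega$ a *disturbance*. Given the seed and the losses, a disturbance determines the states and the packets. We call it *hidden at time $t$* if $|\omega|\le1$ and every packet delivered before $t$ equals zero.

The following standard fact is the basis of both bounds.

**Lemma 3.** $\|\Sigma_t\|$ is the maximum of $|x_t|^2$ over the disturbances hidden at time $t$.

**Proof.** Given the seed and the losses, $x_t=X\omega$ and the delivered packets form a vector $Z\omega$, for some matrices $X$ and $Z$. Hence $\Sigma_t=X\Pi X^\top$, where $\Pi$ is the orthogonal projector onto $\ker Z$. Thus $\|\Sigma_t\|=\|X\Pi\|^2$. ∎

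## 4 Accuracy analysis for the MMSE estimator

### 4.1 A lower bound for all linear coders

Let $\mathcal N_i$ be the unobservable subspace of $(A,C^i)$. For $\mathcal S\subseteq\{1,\dots,I\}$, put
$$\mathcal U_{\mathcal S}=\bigcap_{i\notin\mathcal S}\mathcal N_i,\qquad a_{\mathcal S}=\rho(A|_{\mathcal U_{\mathcal S}}),\qquad q_{\mathcal S}=\prod_{i\in\mathcal S}q_i.$$
An empty intersection is $\mathbb R^n$, and $a_{\mathcal S}=0$ if $\mathcal U_{\mathcal S}=\{0\}$.

**Definition 4.** The set $\mathcal S$ is a *cut* if $a_{\mathcal S}>1$. Its *margin* is $\epsilon_{\mathcal S}=1-a_{\mathcal S}^2q_{\mathcal S}$. A cut is *minimal* if $a_{\mathcal S\setminus\{i\}}<a_{\mathcal S}$ for every $i\in\mathcal S$.

For a cut, let $\mathcal V_{\mathcal S}$ be the real spectral subspace of $A|_{\mathcal U_{\mathcal S}}$ for the eigenvalues of modulus $a_{\mathcal S}$. Let $d_{\mathcal S}$ be its dimension. In the complex Jordan form of $A|_{\mathcal V_{\mathcal S}}$, let $m_{\mathcal S}$ be the largest block size and $b_{\mathcal S}$ the number of blocks of that size. With $c_{\mathcal S}=\min_{i\in\mathcal S}c_i$, define
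$$\kappa_{\mathcal S}=\max\left\{\left\lceil\frac{d_{\mathcal S}}{c_{\mathcal S}}\right\rceil,\ 2(m_{\mathcal S}-1)+\left\lceil\frac{b_{\mathcal S}}{c_{\mathcal S}}\right\rceil\right\}.\tag{2}$$

Finally, with $\mathcal S$ ranging over the cuts, let
$$\epsilon=\min_{\mathcal S}\epsilon_{\mathcal S}\qquad\text{and, if }\epsilon>0,\qquad W=\max_{\mathcal S}\epsilon_{\mathcal S}^{-\kappa_{\mathcal S}}.$$
The inequality $\epsilon>0$ is the large-period stability condition of [11], written in terms of cuts. When a cut is fixed, we drop its subscript from $a,\mathcal V,d,m,b,c$ and $\kappa$.

Write $A=D+N$, where $D$ is semisimple, $N$ is nilpotent, and both are real polynomials in $A$. For a fixed cut and $0\le l<m$, put
$$d_l=\dim N^l\mathcal V,\qquad j_l=\lceil d_l/c\rceil.$$
A vector $\chi\in\mathcal V$ with $N^l\chi\ne0$ grows at least like $a^\tau\tau^l$ over $\tau$ steps. Excluding all such vectors takes $j_l$ packets of dimension $c$. This leads to the exponent $2l+j_l$, and the next lemma shows that only the two extreme levels matter.

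**Lemma 5.** $\max_{0\le l<m}(2l+j_l)=\kappa$.

**Proof.** A Jordan block of size $k$ contributes $\max\{k-l,0\}$ to $d_l$. Hence $2l+d_l/c$ is convex in $l$, and is largest at $l=0$ or $l=m-1$. The same holds for its ceiling, which is $2l+j_l$. Finally, $d_0=d$ and $d_{m-1}=b$. ∎

**Theorem 6.** Under the assumptions of Section 2, every linear coder satisfies
$$J=\infty\quad\text{if }\epsilon\le0,\qquad\qquad J\ge W/K\quad\text{if }\epsilon>0.$$

**Proof.** See Appendix A.

In particular, no linear coder is stable on the boundary $\epsilon=0$.

### 4.2 A coder attaining the bound

Let $\mathbb R^n=\mathcal X_-\oplus\mathcal X_0\oplus\mathcal X_+$ be the splitting by eigenvalues of modulus less than, equal to and greater than one. Choose a surjective linear map $\pi_i:\mathbb R^n\to\mathbb R^{n_i}$ with kernel $\mathcal N_i+\mathcal X_-$. Define $A_i$ and $N_i$ by $\pi_iA=A_i\pi_i$ and $\pi_iN=N_i\pi_i$. All eigenvalues of $A_i$ have modulus at least one, so
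$$\|A_i^{-k}\|\le K(1+k)^{n-1},\qquad k\ge0.\tag{3}$$

Since $\pi_iA^{n-1}$ vanishes on $\mathcal N_i$, there is a matrix $E_i$ with $E_i\,\mathrm{col}(C^i,\dots,C^iA^{n-1})=\pi_iA^{n-1}$. Sensor $i$ forms
$$\hat x^i_t=E_i\,\mathrm{col}(y^i_{t-n+1},\dots,y^i_t),$$
with $y^i_s=0$ for $s<0$. Every disturbance of norm at most one gives
$$\hat x^i_s=\pi_ix_s+O(1).\tag{4}$$
A sensor with $n_i=0$ sends zeros, and the statements below about its $\pi_i$ are trivial.

For constants $T_0\ge3$ and $K_0$, chosen in Appendix C, set
$$T=\max\{T_0,\lceil1/\epsilon\rceil\},\qquad\Lambda=\lceil\log T\rceil,\qquad P=\Lambda^2T,\qquad\sigma=T^{K_0}.$$
An *$\ell$-interval* is an interval $[k\ell,(k+1)\ell)$. Let $[t]$ be the first point of the $\Lambda$-interval containing $t$. The coder is
$$z^i_t=H^i_t\,\hat x^i_t+\sum_{l=0}^{n-1}\sigma^{l+1}G^i_{t,l}\,N_i^l\,\hat x^i_{[t]},\tag{5}$$
where the weights $H^i_t,G^i_{t,l}\in[-1,1]^{c_i\times n_i}$ are $P$-periodic.

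The second term of (5) dominates during a long outage. Its powers of $\sigma$ make the estimator learn the highest Jordan levels first, whichever packets arrive. These powers also amplify the noise in the local estimate. However, that estimate is held fixed over each $\Lambda$-interval. It therefore adds only a bounded number of unknowns per interval, and in normal operation a few extra packets uncover the first term.

**Lemma 7.** There is a constant $K$, independent of $T\ge3$ and $\sigma\ge1$, for which the weights can be chosen with the following properties.

(a) For every $i$ and any $p=(n+1)n_i$ times $t_1<\dots<t_p$ in one $\Lambda$-interval, the map
$$(\xi,\psi_0,\dots,\psi_{n-1})\mapsto\Big(H^i_{t_r}A_i^{t_r-t_1}\xi+\sum_lG^i_{t_r,l}\psi_l\Big)_{r\le p}$$
has gain at least $\Lambda^{-K}$.

(b) For every $i$ and any $p=n_i$ times $t_1<\dots<t_p$ in one $P$-interval, the map
$$\xi\mapsto\Big(H^i_{t_r}A_i^{t_r-[t_1]}\xi+\sum_l\sigma^{l+1}G^i_{t_r,l}N_i^lA_i^{[t_r]-[t_1]}\xi\Big)_{r\le p}$$
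has gain at least $T^{-K}$.

(c) For every minimal cut $\mathcal S$, every $l<m$, every $s_0\ge0$ and any $j_l$ distinct pairs $(i_r,t_r)\in\mathcal S\times[s_0,s_0+P)$, the map
$$N^l\mathcal V\ni\xi\mapsto\Big(a^{s_0-t_r}\sum_{k=l}^{n-1}\sigma^{k-l}G^{i_r}_{t_r,k}\,\pi_{i_r}N^{k-l}A^{[t_r]-s_0}\xi\Big)_{r\le j_l}$$
has gain at least $T^{-K}$.

**Proof.** See Appendix B.

**Theorem 8.** Under the assumptions of Section 2, suppose that $\epsilon>0$. With the weights of Lemma 7, the coder (5) is $P$-periodic with window $L$, where
$$L\le K\log(3/\epsilon),\qquad P\le K\epsilon^{-1}\log^2(3/\epsilon),$$
and it satisfies
$$\sup_t\mathbb E\|\Sigma_t\|\le K\,W\log^K(3/\epsilon).$$

**Proof.** See Appendix C.

**Remark 9.** In general the period cannot be of smaller order than $1/\epsilon$. Take one sensor with $A=aI_2$, $C=Q=I_2$, $c=1$ and loss probability $q$. Consider any $P$-periodic coder with window $L$.

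Use the disturbance of Appendix A, which gives $y_k=a^{k-s}\chi$ for $k\ge s$. Some unit vector $\chi$ annihilates all packets sent at times $k\ge s+L$ divisible by $P$. All other packets in $[s,t)$ are lost with probability at least $q^{L+1+(t-s)(1-1/P)}$. By Lemma 3, stability requires $a^2q^{1-1/P}\le1$, that is, $P\ge\log q/\log(1-\epsilon)$. This agrees with the finite-period formula of [11] for this system.

## 5 State estimation comparison using short and long packets

Theorems 6 and 8 give
$$W/K\le J^*\le K\,W\log^K(3/\epsilon),\tag{6}$$
with or without acknowledgments. This determines the exponent at every boundary point in $(0,1)^I$, including corners where several cuts are critical.

**Corollary 10.** Under the assumptions of Section 2, let $q^*\in(0,1)^I$ satisfy $\epsilon(q^*)=0$, and let $q=(1-h)q^*$. Then
$$\lim_{h\downarrow0}\frac{\log J^*}{\log(1/h)}=\max\{\kappa_{\mathcal S}:\epsilon_{\mathcal S}(q^*)=0\}.$$

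**Proof.** A cut that is critical at $q^*$ has margin $1-(1-h)^{|\mathcal S|}$, which is of order $h$. The other margins stay bounded away from zero. Now apply (6). ∎

For unrestricted packets, (2) gives $\kappa=2m-1$. A cut has this exponent if and only if each of its sensors satisfies
$$c_i\ge\max\left\{b,\ \left\lceil\frac d{2m-1}\right\rceil\right\}.\tag{7}$$

Two extreme cases show the range of behavior. If $A|_{\mathcal V}$ is diagonalizable, then $\kappa=\lceil d/c\rceil$, so scalar packets raise the exponent from $1$ to $d$. If $A|_{\mathcal V}$ is a single Jordan block, then $\kappa=2d-1$ for every $c$, so scalar packets lose nothing in the exponent.

Only the smallest packet dimension in a cut enters (2). The lower bound comes from outages in which the few delivered packets all belong to the sensor with that dimension.

## 6 Examples

Take two sensors with $C^1=C^2=Q=I_8$ and
$$A=2\,\mathrm{diag}\left(\begin{bmatrix}1&1\\0&1\end{bmatrix},I_6\right).$$
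The only cut is $\{1,2\}$, with $\epsilon=1-4q_1q_2$, $d=8$, $m=2$ and $b=1$. All packet dimensions give the same stability region, but their exponents differ:

| $(c_1,c_2)$ | $(1,1)$ | $(1,8)$ | $(2,2)$ | $(3,3)$ | $(8,8)$ |
|---|---|---|---|---|---|
| $\kappa$ | 8 | 8 | 4 | 3 | 3 |

Six numbers per step, evenly divided, give the best possible exponent. Nine numbers divided as $(1,8)$ give the worst.

The cut formulation also reveals an error in the numerical example of the arXiv version of [11]. There, $(1,1,0,0)^\top$ is an eigenvector of $A$ with eigenvalue $-2$. It is annihilated by $C^2=[1,-1,1,1]$ and $C^4=[1,-1,1,-1]$, so $\{1,3\}$ is a cut with $a=2$. At the printed delivery rate $0.4$, its margin is $1-4(0.6)^2<0$, and by Theorem 6 no linear coder is stable. The opposite conclusion is reached there by treating this mode as observable from every sensor.

## 7 Conclusion

We determined, up to a polylogarithmic factor, the least error that linear coders of given packet dimensions can achieve over independent i.i.d. lossy channels. The exponent (2) depends only on the Jordan structure of the fastest modes behind a cut and on the smallest packet in that cut. Acknowledgments and unlimited memory do not improve it.

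We have not determined whether any logarithmic factor is necessary in (6), or whether the pseudo-random coder of [11] attains the exponent. Our coder uses amplification polynomial in $1/\epsilon$, and relies on the model's assumption that delivered packets are exact.

## Appendix A. Proof of Theorem 6

Fix a cut $\mathcal S$, a level $l<m$, a sensor $i^*\in\mathcal S$ with $c_{i^*}=c$, and an integer $M\ge2n$. Put $j=j_l-1$, so that $cj<d_l$.

**A family of disturbances.** Let $s\ge n$ and $\chi\in\mathcal V$. By stabilizability, $\mathcal V$ lies in the reachable subspace of $(A,Q^{1/2})$. Start from $x_0=0$ and use process noise in $[s-n,s)$ to reach $x_s=\chi$. Set $v^i_k=-C^ix_k$ for $k<s$, and set all other noises to zero.

This disturbance can be taken linear in $\chi$, with norm at most $K|\chi|$. It gives $y^i_k=0$ for $k<s$, and $y^i_k=C^iA^{k-s}\chi$ for $k\ge s$. In particular, sensors outside $\mathcal S$ send only zeros.

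**The loss events.** Let $\mathcal A_s$ be the event that $i^*$ delivers at time $s-1$, that it delivers exactly $j$ packets in $[s,s+M)$, and that the other sensors of $\mathcal S$ deliver none in $[s,s+M)$. Then
$$\mathbb P(\mathcal A_s)\ge M^jq_{\mathcal S}^M/K.$$

On $\mathcal A_s$, the vanishing of these $j$ packets imposes at most $cj$ linear conditions on $\chi$. The orthogonal complement of $\ker N^l\cap\mathcal V$ in $\mathcal V$ has dimension $d_l>cj$. It therefore contains a unit vector $\chi_s$ satisfying them, and $|N^l\chi_s|\ge1/K$. We choose $\chi_s$ as a measurable function of the seed and the losses before time $s+M$.

For $M\le\tau<2M$, let $\mathcal A_{s,\tau}$ be the event that $\mathcal A_s$ holds and $\mathcal S$ delivers nothing in $[s+M,s+\tau)$. The latter requirement is independent of $\mathcal A_s$ and $\chi_s$. By Lemma 3,
$$\mathbb E\big[1_{\mathcal A_{s,\tau}}\|\Sigma_{s+\tau}\|\big]\ge K^{-1}q_{\mathcal S}^{\tau-M}\,\mathbb E\big[1_{\mathcal A_s}|A^\tau\chi_s|^2\big].\tag{8}$$

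**Averaging over the length of the outage.** On $\mathcal V$, all integer powers of $D/a$ are uniformly bounded. Hence $|A^\tau\chi_s|\ge a^\tau|f(\tau)|/K$, where
$$f(\tau)=\sum_{k<m}\binom\tau kD^{-k}N^k\chi_s.$$
The $l$-th forward difference of $f$ at zero is $D^{-l}N^l\chi_s$, which has norm at least $1/K$. With $g(x)=f(Mx)$, this norm is at most $M^{-l}\max_{0\le x\le1}|g^{(l)}(x)|$. So the coefficient vector of $g$ has norm at least $M^l/K$.

The quadratic forms $M^{-1}\sum_{\tau=M}^{2M-1}|g(\tau/M)|^2$ are positive definite on polynomials of degree less than $n$. They converge to $\int_1^2|g|^2$ as $M\to\infty$, so they are uniformly positive definite. Therefore
$$\sum_{\tau=M}^{2M-1}|f(\tau)|^2\ge M^{2l+1}/K.$$
Summing (8) over $\tau$ now gives
$$\sum_{\tau=M}^{2M-1}\mathbb E\big[1_{\mathcal A_{s,\tau}}\|\Sigma_{s+\tau}\|\big]\ge K^{-1}M^{2l+j_l}\min\{1,(a^2q_{\mathcal S})^{2M}\}.\tag{9}$$

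For fixed $t$, the events $\mathcal A_{s,t-s}$ are disjoint. Indeed, on each of them $s-1$ is the $(j+1)$-th latest time before $t$ at which $\mathcal S$ delivers. Averaging (9) over $s$ thus shows that $J$ is at least its right side.

If $\epsilon_{\mathcal S}\le0$, let $M\to\infty$ to get $J=\infty$. Otherwise take $M=2n\lceil1/\epsilon_{\mathcal S}\rceil$. Since $1-\epsilon_{\mathcal S}\ge\delta^I$, we have $(1-\epsilon_{\mathcal S})^{2M}\ge1/K$. Hence $J\ge\epsilon_{\mathcal S}^{-(2l+j_l)}/K$. Maximizing over $l$ and $\mathcal S$, and using Lemma 5, completes the proof. ∎

## Appendix B. Proof of Lemma 7

We use a standard estimate for randomly perturbed matrices, whose Gaussian version appears in [12].

Consider the $p\times p$ matrix with rows $h_r^\top F_r+\beta_r$. Here $F_r$ and $\beta_r$ are fixed, each $F_r$ has gain at least $\mu$, and the entries of the $h_r$ are independent and uniform on $[-1,1]$. All dimensions are at most $K$. Then
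$$\mathbb P(\text{gain}<\alpha\mu)\le K\alpha\qquad\text{for all }\alpha>0.\tag{10}$$

To see this, choose a unit vector $\xi_r$ annihilated by all rows other than row $r$, as a function of those rows. Some coordinate of $F_r\xi_r$ has modulus at least $\mu/K$. So $\phi_r=(h_r^\top F_r+\beta_r)\xi_r$ has conditional density at most $K/\mu$. Except with probability $K\alpha$, we thus have $|\phi_r|\ge\sqrt p\,\alpha\mu$ for all $r$. The inverse matrix then has columns $\xi_r/\phi_r$, and so has norm at most $1/(\alpha\mu)$. This proves (10).

The bound does not depend on the $\beta_r$. Also, adding rows cannot decrease the gain.

**Property (a).** Draw the weights of one $\Lambda$-interval with independent uniform entries. Apply (10) with $F_r=\mathrm{diag}(A_i^{t_r-t_1},I_{nn_i})$, for which (3) allows $\mu=\Lambda^{-K}$. There are at most $\Lambda^K$ choices of sensor and times. For a suitable constant, (a) therefore holds on this interval with probability at least $1/2$.

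Now draw the $P/\Lambda$ intervals of one period independently, each conditioned on (a), and extend periodically. An event involving at most $n$ of these intervals has at most $2^n$ times its unconditioned probability. Each instance of (b) or (c) is such an event, so it suffices to estimate it under the unconditioned law.

**Property (b).** Condition on the $G$'s and use $F_r=A_i^{t_r-[t_1]}$. Since $P\le T^3$, (3) allows $\mu=T^{-K}$.

**Property (c).** For $i\in\mathcal S$, the invariant subspace $\mathcal V\cap\mathcal N_i$ lies in $\mathcal U_{\mathcal S\setminus\{i\}}$. By minimality it is zero, so $\pi_i$ is injective on $\mathcal V$. Moreover,
$$K^{-1}(1+|k|)^{-n}|\xi|\le a^{-k}|A^k\xi|\le K(1+|k|)^n|\xi|,\qquad\xi\in\mathcal V,\ k\in\mathbb Z.\tag{11}$$
Since $a^\Lambda\le T^K$, the maps $a^{s_0-t_r}\pi_{i_r}A^{[t_r]-s_0}$ have gain at least $T^{-K}$ on $N^l\mathcal V$.

Condition on the weights $G^i_{t,k}$ with $k>l$. The matrices $G^{i_r}_{t_r,l}$ are independent, because the pairs are distinct and their times lie in an interval of length $P$. They supply at least $cj_l\ge d_l$ rows, so (10) applies.

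Up to translation by $P$, there are at most $T^K$ instances of (b) and (c). Taking $\alpha=T^{-K}$ with a large enough constant, a union bound shows that all of them hold with positive probability. No constant above depends on $\sigma$. ∎

## Appendix C. Proof of Theorem 8

The window is $\Lambda+n-1$, so the bounds on $L$ and $P$ are immediate. We fix $t$ and bound $\mathbb E\|\Sigma_t\|$. We shall choose $K_0$ first and then take $T_0$ sufficiently large. Since $T,\Lambda\ge2$, constant factors can be absorbed in $T^K$ or $\Lambda^K$.

Put $n_0=n^2+n$, and let $\ell\in\{\Lambda,P\}$. Define the *age* $\tau^\ell_i$ as the least $k\le t$ such that $[t-k,t)$ contains $n_0$ deliveries of sensor $i$ lying in one $\ell$-interval. If there is no such $k$, put $\tau^\ell_i=t$.

For $0\le k\le k'\le t$, let $\mathcal D^\ell_i(k,k')$ be the event that no $\ell$-interval contains $n_0$ deliveries of sensor $i$ at times $s$ with $t-k'<s<t-k$. It contains the event $\{\tau^\ell_i\ge k'\}$. Finally, put
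$$\eta_\ell=\frac{n_0}\ell\log\frac{\ell+1}\delta.$$

**Lemma 11.** We have
$$\mathbb P\big(\mathcal D^\ell_i(k,k')\big)\le\ell^K(q_ie^{\eta_\ell})^{k'-k}.\tag{12}$$
Moreover, every disturbance hidden at time $t$ satisfies
$$|\pi_ix_{t-\tau^\ell_i}|\le\ell^K.\tag{13}$$
For $\ell=\Lambda$, the constants do not depend on $K_0$.

**Proof.** The times in question meet at most $(k'-k)/\ell+2$ of the $\ell$-intervals. In each there are at most $(\ell+1)^{n_0}$ admissible patterns. Each pattern has at most $\delta^{-n_0}$ times the probability of total loss. Multiplying over the intervals gives (12).

If the deliveries defining the age do not exist, (13) follows from $|x_0|\le K$. Otherwise list them as $t_1<t_2<\cdots$, so that $t_1=t-\tau^\ell_i$. Take $p$ as in Lemma 7(a) if $\ell=\Lambda$, and as in Lemma 7(b) if $\ell=P$. Running the state equation backwards and using (3) gives
$$\pi_ix_s=A_i^{s-t_p}\pi_ix_{t_p}+O(\ell^n),\qquad[t_1]\le s\le t_p.\tag{14}$$

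For $\ell=\Lambda$, put $\xi=A_i^{t_1-t_p}\pi_ix_{t_p}$ and $\psi_l=\sigma^{l+1}N_i^l\hat x^i_{[t_1]}$. The delivered packets vanish. By (4) and (14), the image of $(\xi,\psi_0,\dots,\psi_{n-1})$ under the map in Lemma 7(a) is therefore $O(\Lambda^n)$. So $|\xi|\le\Lambda^K$, and (14) gives (13).

For $\ell=P$, put $\xi=A_i^{[t_1]-t_p}\pi_ix_{t_p}$. In the same way, its image under the map in Lemma 7(b) is $O(\sigma^nP^n)$, so $|\xi|\le T^K$. Now (13) follows from (14) and $\|A_i\|^\Lambda\le T^K$. ∎

The next lemma combines information of different ages from different sensors.

**Lemma 12.** Suppose that a disturbance of norm at most one satisfies $|\pi_ix_{t-\tau_i}|\le B$ for all $i$, where $B\ge1$ and $0\le\tau_i\le t$. Relabel the sensors so that $\tau_1\ge\dots\ge\tau_I$, and put $\mathcal S_r=\{1,\dots,r\}$. Then there are $\zeta_r\in\mathcal U_{\mathcal S_r}\cap\mathcal X_+$, with $|\zeta_r|\le KB$, such that
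$$x_s=\sum_{r=1}^IA^{s-t+\tau_r}\zeta_r+O\big(B(1+\tau_1+t-s)^n\big),\qquad0\le s\le t.\tag{15}$$

**Proof.** Split $x_s=x^-_s+x^0_s+x^+_s$. We have $x^-_s=O(1)$. Since $\mathbb R^{n_i}=\pi_i\mathcal X_0\oplus\pi_i\mathcal X_+$, both $\pi_ix^0_{t-\tau_i}$ and $\pi_ix^+_{t-\tau_i}$ are $O(B)$.

Propagating $\pi_ix^0_{t-\tau_i}$ forwards or backwards gives $|\pi_ix^0_s|\le KB(1+|s-t+\tau_i|)^n$. By detectability, the $\pi_i$ are jointly injective on $\mathcal X_0$. So $x^0_s$ is covered by the remainder in (15).

On $\mathcal X_+$, negative powers of $A$ decay geometrically, so $x^+_s=A^{s-t}x^+_t+O(1)$. It remains to decompose $x^+_t$. Put $\mathcal W_r=\mathcal U_{\mathcal S_r}\cap\mathcal X_+$. Then $\mathcal W_I=\mathcal X_+$, $\mathcal W_0=\{0\}$ and $\mathcal W_r\cap\ker\pi_r=\mathcal W_{r-1}$.

Start with $\xi_I=x^+_t$. Suppose that $\xi_r\in\mathcal W_r$ and $\pi_iA^{-\tau_i}\xi_r=O(B)$ for all $i\le r$. Using a fixed right inverse of $\pi_r|_{\mathcal W_r}$, choose $\zeta_r\in\mathcal W_r$ with
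$$\pi_r\zeta_r=\pi_rA^{-\tau_r}\xi_r,\qquad\zeta_r=O(B).$$
Then $\xi_{r-1}=\xi_r-A^{\tau_r}\zeta_r$ lies in $\mathcal W_{r-1}$. For $i<r$ we have $\tau_r\le\tau_i$, so $\pi_iA^{-\tau_i}\xi_{r-1}=O(B)$. The induction ends with $\xi_0=0$, which proves (15). ∎

Note that $\zeta_r=0$ unless $\mathcal S_r$ is a cut. For any cut, put $\tau^\ell_{\mathcal S}=\min_{i\in\mathcal S}\tau^\ell_i$. By (12) and the independence of the channels,
$$\mathbb P(\tau^\ell_{\mathcal S}\ge k)\le\ell^K(q_{\mathcal S}e^{I\eta_\ell})^k.\tag{16}$$
Write $\eta=\eta_\Lambda$. We shall use
$$\frac1\Lambda\le\eta\le\frac{K\log\Lambda}\Lambda,\qquad\eta_P\le\frac K{\Lambda T}.$$
In particular, $\eta$ and $T\eta_P$ are as small as we wish when $T_0$ is large.

**Step 1: very long outages.** Let $\mathcal E=\{\max_i\tau^\Lambda_i\le P\}$. By (12), $\mathbb P(\mathcal E^c)\le\Lambda^Ke^{-\delta P/2}$. Lemmas 3, 11 and 12, with $\ell=P$, give
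$$\|\Sigma_t\|^{1/2}\le P^K\Big[(1+\max_i\tau^P_i)^n+\sum_{\text{cuts }\mathcal S}a_{\mathcal S}^{\tau^P_{\mathcal S}}(1+\tau^P_{\mathcal S})^n\Big].$$

Let $\alpha=1/(T\max\{1,8\log\rho(A)\})$. Since $a_{\mathcal S}^2q_{\mathcal S}\le e^{-1/T}$, for large $T_0$ we have
$$a_{\mathcal S}^{2+2\alpha}q_{\mathcal S}e^{I\eta_P}\le e^{-1/(2T)}.$$
Then (12) and (16) yield $\mathbb E\|\Sigma_t\|^{1+\alpha}\le T^K$. By Hölder's inequality,
$$\mathbb E\big[1_{\mathcal E^c}\|\Sigma_t\|\big]\le T^K\,\mathbb P(\mathcal E^c)^{\alpha/2}\le T^Ke^{-\Lambda^2/K}\le K.\tag{17}$$

**Step 2: reduction to the fastest modes of a minimal cut.** From now on the ages are those with $\ell=\Lambda$, and we omit the superscript. On $\mathcal E$, take any hidden disturbance and apply (15) at $s=t$, with $B=\Lambda^K$. We bound each term by a function of the losses alone.

The remainder is at most $\Lambda^K(1+\max_i\tau_i)^n$. By (12), this has second moment at most $\Lambda^K$.

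If $\mathcal S=\mathcal S_r$ is a cut that is not minimal, then for some $i\in\mathcal S$,
$$a_{\mathcal S}^2q_{\mathcal S}=q_i\,a_{\mathcal S\setminus\{i\}}^2q_{\mathcal S\setminus\{i\}}\le1-\delta.$$
Its term is at most $\Lambda^Ka_{\mathcal S}^{\tau_{\mathcal S}}(1+\tau_{\mathcal S})^n$. By (16), this also has second moment at most $\Lambda^K$.

Now let $\mathcal S=\mathcal S_r$ be a minimal cut, and put $\tau=\tau_{\mathcal S}$. Fix $\theta\in(0,1)$ such that $\theta a$ exceeds both one and every eigenvalue modulus of $A$ below $a$. Write $\zeta_r=\chi+\chi'$, where $\chi\in\mathcal V$ and $\chi'$ belongs to the slower unstable modes. Then $|A^\tau\chi'|\le\Lambda^K(\theta a)^\tau$. Since $(\theta a)^2q_{\mathcal S}\le\theta^2$, this again has second moment at most $\Lambda^K$.

It remains to bound $A^\tau\chi$, where $|\chi|\le\Lambda^K$.

**Step 3: packets delivered during the outage.** Put $s_0=t-\tau$ and
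$$u_i=\begin{cases}\tau_i-\tau,&i\in\mathcal S,\\ \tau_i,&i\notin\mathcal S,\end{cases}\qquad u=\sum_iu_i.$$
For $s_0\le s<t$ and $s'\in\{s,[s]\}$, we claim that
$$\hat x^i_{s'}=\pi_iA^{s'-s_0}\chi+O\big(T^Ke^{Ku}(\theta a)^{s-s_0}\big).\tag{18}$$
This follows from (4) by bounding the other parts of (15) at time $s'$:

- The vector $\chi'$ and, by minimality, the $\zeta_{r'}$ with $r'<r$ involve only moduli between $1$ and $\theta a$. They are multiplied by powers of $A$ with exponent at most $s-s_0+u$.
- The $\zeta_{r'}$ with $r'>r$ lie in $\mathcal X_+$, and their exponents are at most $\tau_{r'}\le u$.
- The remainder is at most $T^K$ on $\mathcal E$.

For $l<m$, let $k_l$ be the least $k\le\tau$ such that $[t-k,t)$ contains at least $j_l$ deliveries from $\mathcal S$. Put $k_l=\tau$ if there is none, and let $g_l=\tau-k_l$.

Suppose that $g_l>0$, and take $j_l$ of these deliveries. Their times $s$ satisfy $g_l\le s-s_0<P$. For each of them, substitute (18) into $z^i_s=0$ and divide by $\sigma^{l+1}a^{s-s_0}$. There are three contributions:

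- The terms in $\chi$ of level at least $l$ give the map of Lemma 7(c), applied to $N^l\chi$.
- The other terms in $\chi$, including the one with $H^i_s$, are at most $T^K\sigma^{-1}|\chi|$ by (11).
- The errors in (18) contribute at most $T^K\sigma^ne^{Ku}\theta^{g_l}$.

Lemma 7(c) therefore gives
$$|N^l\chi|\le T^{K_1}\big(\sigma^{-1}|\chi|+\sigma^ne^{K_1u}\theta^{g_l}\big).\tag{19}$$
This also holds when $g_l=0$, because $|\chi|\le\Lambda^K$.

The constant $K_1$ does not depend on $K_0$ or $T_0$. We now fix $K_0$ so that $T^{K_1}/\sigma\le\frac12(1+P)^{-n}$ for all $T\ge3$. Combining (19) with $|N^l\chi|\le\Lambda^K$, we get
$$|N^l\chi|\le\tfrac12(1+P)^{-n}|\chi|+Y_l,\qquad Y_l=\min\{\Lambda^K,\ T^Ke^{Ku}\theta^{g_l}\}.$$
The case $l=0$ gives $|\chi|\le2Y_0$. Since $\tau\le P$, it follows that
$$|A^\tau\chi|\le Ka^\tau\sum_{l<m}(1+\tau)^l|N^l\chi|\le Ka^\tau\sum_{l<m}(1+\tau)^lY_l.$$

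Put $\lambda=I\eta/\log(1/\theta)$, which is at most one for large $T_0$. We have $T^\lambda\le\Lambda^K$, and $\min\{x,y\}\le xy^\lambda$ for $x\ge1$. Hence
$$|A^\tau\chi|^2\le\Lambda^K\sum_{l<m}Z_l,\qquad Z_l=a^{2\tau}(1+\tau)^{2l}e^{K\eta u-2I\eta g_l}.\tag{20}$$
Each $Z_l$ depends only on the losses. It is defined for every minimal cut, whether or not that cut is one of the $\mathcal S_r$.

**Step 4: expectation.** Fix the values $k_l=k$, $g_l=g$ and $u_1,\dots,u_I$, so that $\tau=k+g$. These values imply the following events:

- Fewer than $j_l$ packets from $\mathcal S$ are delivered at times $t-k<s<t$.
- $\mathcal D^\Lambda_i(k,k+g+u_i)$ holds for each $i\in\mathcal S$.
- $\mathcal D^\Lambda_i(0,u_i)$ holds for each $i\notin\mathcal S$.

They involve disjoint sets of loss variables, and so are independent. The first has probability at most $K(1+k)^{j_l-1}q_{\mathcal S}^k$. By (12), their joint probability is at most
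$$\Lambda^K(1+k)^{j_l-1}q_{\mathcal S}^{k+g}e^{I\eta g}\prod_i(q_ie^\eta)^{u_i}.$$

Using $1+k+g\le(1+k)(1+g)$ and $a^2q_{\mathcal S}=1-\epsilon_{\mathcal S}<1$, we obtain
$$\mathbb EZ_l\le\Lambda^K\Big(\sum_{k\ge0}(1+k)^{2l+j_l-1}(1-\epsilon_{\mathcal S})^k\Big)\Big(\sum_{g\ge0}(1+g)^{2l}e^{-I\eta g}\Big)\prod_i\sum_{u_i\ge0}(q_ie^{K\eta})^{u_i}.$$
The first sum is at most $K\epsilon_{\mathcal S}^{-(2l+j_l)}$, which is at most $KW$ by Lemma 5. The second is at most $\Lambda^K$, since $\eta\ge1/\Lambda$. The product is at most $K$ once $T_0$ is so large that $q_ie^{K\eta}\le1-\delta/2$.

Thus $\mathbb EZ_l\le\Lambda^KW$. Sum over all levels and minimal cuts, and add the contributions of Step 2 and (17). Since $W\ge1$, Lemma 3 gives $\mathbb E\|\Sigma_t\|\le\Lambda^KW$ uniformly in $t$. As $\Lambda\le K\log(3/\epsilon)$, the theorem follows. ∎
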